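# On Duality of Nonconvex Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set optimization on a compact subset of $\mathbb R^n$, with a continuous objective whose values are compact convex subsets of $\mathbb R^q$, $q\ge2$. The problem itself need not be convex. Its multipliers are linear maps, without sign restriction, into the completed space of convex sets. We prove converse duality, and we show that a local condition makes a strictly minimal solution a global saddle point. For smooth data, after almost every perturbation from an explicit finite-dimensional family, the minimal solutions in the interior of the domain are exactly the interior points that give saddle points.

**Keywords.** Set optimization, Lagrangian duality, nonconvex optimization, saddle point.

## 1 Introduction and Preliminaries

In set optimization, the values of the objective are compared as whole sets. Kuroiwa [11] defined a Lagrangian $F(x)+T(y)$ for this criterion. His theorems lead from saddle points to minimal solutions, but from minimal solutions only to *weak* saddle points, and that step requires convexity. The multiplier rules in [2, 8, 15] also concern weak or approximate solutions under convexity assumptions. The strong duality of [7] concerns the lattice infimum of a convex problem. For nonconvex problems, the usual remedy is to give up linearity in $y$ and to use exact penalties, augmented Lagrangians or processes (see [1, 4, 6, 14]).

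We show that linearity in $y$ can be kept if $T$ takes its values in the space in which the sets are embedded. A local condition at a strictly minimal solution then gives exact global duality (Theorem 2.2). We verify this condition for smooth problems under first-order regularity assumptions (Theorem 3.1). We also verify it for locally convex problems with a local Slater point, which include mixed-integer ones (Theorem 3.2). For smooth problems, strict minimality and regularity hold at all interior minimal solutions after almost every perturbation (Theorem 3.3). These are existence results, and the Lagrangian subproblem remains nonconvex.

The following setting is used throughout. Let $Y=\mathbb R^m$ and $Z=\mathbb R^q$ with $q\ge2$, and let $K\subset Y$ and $L\subset Z$ be closed pointed solid convex cones, with dual cones $K^+$ and $L^+$. Let $\mathcal C$ be the family of nonempty compact convex subsets of $Z$. Let $X\subset\mathbb R^n$ be nonempty and compact, let $F:X\to\mathcal C$ be Hausdorff continuous, and let $G:X\to2^Y$ have nonempty values and compact graph. The primal problem is

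$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } G(x)\cap(-K)\ne\emptyset .$$

We write $A\le_L^l A'$ if $A+L\supset A'$. Two sets are *equivalent* if this holds in both directions. The set

$$E=\{(x,y)\in X\times Y\mid y\in G(x)+K\}$$

is closed, and $x$ is feasible exactly when $(x,0)\in E$.

We use the embedding of Rådström and Hörmander [13, 9]; see [12] for its use in set optimization. Fix $e\in\operatorname{int}L$ and put $B=\{u\in L^+\mid\langle u,e\rangle=1\}$. This is a compact convex set of dimension $q-1\ge1$, so it has no isolated points. Topological terms for subsets of $B$ are relative to $B$, and $\|\cdot\|$ is the supremum norm. For $A\in\mathcal C$ and $h\in C(B)$, let

$$\varphi_A(u)=\min_{z\in A}\langle u,z\rangle,\qquad W(h)=\{z\in Z\mid\langle u,z\rangle\ge h(u)\text{ for all }u\in B\}.$$

The set $W(h)$ is nonempty, and $W(h+t)=W(h)+te$ for real $t$. The separation theorem gives $W(\varphi_A)=A+L$, and

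$$W(h)\le_L^l A\iff h\le\varphi_A. \tag{1}$$

We abbreviate $\varphi_{F(x)}$ to $\varphi_x$. The differences $\varphi_A-\varphi_{A'}$ form a vector lattice containing the affine functions. Its completion is therefore $C(B)$, by the Stone–Weierstrass theorem.

## 2 Duality of Nonconvex Set Optimization

**Definition 2.1 (Solutions of Primal Problem)** A feasible point $x_0$ is called

(i) *minimal* if every feasible $x$ with $F(x)\le_L^lF(x_0)$ satisfies $F(x_0)\le_L^lF(x)$;

(ii) *strictly minimal* if $x_0$ is the only feasible $x$ with $F(x)\le_L^lF(x_0)$.

A linear map from $Y$ into $C(B)$ has the form $y\mapsto\langle\lambda(\cdot),y\rangle$ with $\lambda\in C(B,Y)$. We define the Lagrangian by

$$\mathbf L(x,y,\lambda)=W(\varphi_x+\langle\lambda,y\rangle).$$

Thus each supporting half-space of $F(x)+L$ is moved by its own amount. If $T:Y\to Z$ is linear and $\lambda(u)=T^*u$, then $\mathbf L(x,y,\lambda)=F(x)+T(y)+L$, which is equivalent to the Lagrangian of [11]. Multipliers indexed by supporting directions also occur in [7].

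Put

$$\Phi(\lambda)=\{A\in\mathcal C\mid (x,y)\in E,\ \mathbf L(x,y,\lambda)\le_L^lA\ \text{ imply }\ A\le_L^l\mathbf L(x,y,\lambda)\}.$$

The dual problem is

$$\text{(SD)}\qquad \text{Maximize } \Phi(\lambda)\quad\text{subject to } \lambda\in C(B,Y).$$

Besides the larger multiplier space, there are two differences from [11]. First, $y$ ranges over $G(x)+K$ and $\lambda$ has no prescribed sign; compare [5, 16]. Second, $\Phi(\lambda)$ contains all sets not strictly dominated by a Lagrangian value, in the spirit of [10]. The optimal dual values that we construct are attained by the Lagrangian.

**Definition 2.2 (Solutions of Dual Problem)** A set $A_0\in\Phi(\lambda_0)$ is a *maximal value*, and $\lambda_0$ is a *maximal solution*, if

$$\lambda\in C(B,Y),\ A\in\Phi(\lambda),\ A_0\le_L^lA\quad\text{imply}\quad A\le_L^lA_0 .$$

**Proposition 2.1 (Weak Duality)** If $x$ is feasible, $A\in\Phi(\lambda)$ and $F(x)\le_L^lA$, then $A\le_L^lF(x)$.

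*Proof.* We have $(x,0)\in E$ and $\mathbf L(x,0,\lambda)=F(x)+L$. ∎

We construct multipliers by interpolation. Fix $A\in\mathcal C$ and put $f_x=\varphi_x-\varphi_A$. We say that $(u,v)\in B\times Y$ *cuts* $(x,y)\in E$ if

$$f_x(u)+\langle v,y\rangle>0,$$

and we call $u$ the *node* of the cut. By (1), the relation $\mathbf L(x,y,\lambda)\le_L^lA$ fails exactly when some $(u,\lambda(u))$ cuts $(x,y)$.

**Lemma 2.1** Let $E'\subset E$ be closed, $U\subset B\times Y$ open, and $N\subset B$ closed and nowhere dense. Suppose that each pair in $E'$ is cut by an element of $U$. Suppose also that $E'$ is compact or that $U\supset B\times\{|v|\le1\}$. Then finitely many elements of $U$, with distinct nodes outside $N$, cut all of $E'$.

*Proof.* If $E'$ is compact and nonempty, finitely many $(u_i,v_i)\in U$ satisfy

$$\min_{(x,y)\in E'}\max_i\bigl(f_x(u_i)+\langle v_i,y\rangle\bigr)>0.$$

The left side is continuous in the nodes. The union of $N$ with any finite set is nowhere dense, so small successive changes make the nodes distinct and move them off $N$.

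In the other case, let $R=\max_x\|f_x\|$ and apply the compact case to the part of $E'$ where $|y|\le\sqrt m\,R$. Add $2m$ cuts at new nodes outside $N$, with $v$ running through the coordinate vectors and their negatives. These cut every pair with $|y|>\sqrt m\,R$. ∎

**Theorem 2.1 (Converse Duality)**

(i) If $A\in\mathcal C$ and no feasible $x$ satisfies $F(x)\le_L^lA$, then $A\in\Phi(\lambda)$ for some $\lambda$. This applies to $A=F(x_0)-\varepsilon e$ for every minimal $x_0$ and every $\varepsilon>0$.

(ii) Every maximal value of (SD) is equivalent to $F(x_0)$ for some minimal solution $x_0$ of (SP).

*Proof.* (i) Every pair $(x,0)\in E$ is cut, by assumption. A pair with $y\ne0$ is cut when $v$ is a large multiple of $y$. By Lemma 2.1, finitely many cuts $(u_i,v_i)$ with distinct nodes suffice for all of $E$. Take any continuous $\lambda$ with $\lambda(u_i)=v_i$.

(ii) Let $A$ be a maximal value, and suppose that no feasible $x$ has $F(x)\le_L^lA$. By compactness of the feasible set, the same holds for $A+\varepsilon e$ with small $\varepsilon>0$. Then (i) contradicts maximality. Hence $F(x_0)\le_L^lA$ for some feasible $x_0$. By Proposition 2.1, these two sets are equivalent and $x_0$ is minimal. ∎

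To reach $\varepsilon=0$ in (i), infinitely many cuts may be needed, and they must lie on the graph of one continuous function. The next condition makes this possible. From now on we take $A=F(x_0)$, so that $f_x=\varphi_x-\varphi_{x_0}$.

**Definition 2.3 (Local Multiplier)** Let $c\in C(B,Y)$, let $S\subset B$ be nonempty, closed and nowhere dense, and put $h_{x,y}=f_x+\langle c,y\rangle$. The pair $(c,S)$ is a *local multiplier* at $x_0$ if, for every open $O\supset S$ and every $\eta>0$, all $(x,y)\in E$ with $y\ne0$ sufficiently near $(x_0,0)$ satisfy

$$\max_Bh_{x,y}>|y|/\eta\qquad\text{or}\qquad\sup_Oh_{x,y}>-\eta|y|.$$

**Theorem 2.2 (Strong Duality)** Let $x_0$ be a strictly minimal solution with a local multiplier $(c,S)$. Then there is $\lambda\in C(B,Y)$, equal to $c$ on $S$, such that

(i) $(x_0,0)$ is the only $(x,y)\in E$ with $\mathbf L(x,y,\lambda)\le_L^lF(x_0)$;

(ii) $F(x_0)\in\Phi(\lambda)$, and $F(x_0)$ is a maximal value of (SD).

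If $c(S)\subset\operatorname{int}K^+$, then $\lambda$ can be chosen with $\lambda(B)\subset K^+$.

*Proof.* Assertion (ii) follows from (i) and Proposition 2.1. To prove (i), let $O_k=\{u\in B\mid\operatorname{dist}(u,S)<1/k\}$.

*Step 1.* There are $\delta_1>\delta_2>\cdots$, tending to $0$, such that every $(x,y)\in E$ with $0<|y|\le\delta_k$ satisfies

$$\max_Bh_{x,y}>k|y|\qquad\text{or}\qquad\sup_{O_k}h_{x,y}>-|y|/k. \tag{2}$$

Otherwise, for some $k$, there are pairs $(x_i,y_i)\in E$ with $0\ne y_i\to0$ that violate both inequalities. We may assume $x_i\to x$. Then $x$ is feasible and $f_x\le0$, so $x=x_0$. This contradicts Definition 2.3.

*Step 2.* There is $M\ge1$ such that

$$\max_Bf_x\ge-M|y|\qquad\text{for all }(x,y)\in E. \tag{3}$$

For $y=0$, this follows from minimality. For $0<|y|\le\delta_1$, (2) gives $\max f_x>-(1+\|c\|)|y|$. For $|y|>\delta_1$, it follows from the uniform boundedness of $f_x$. Inequality (3) is the calmness condition familiar from exact penalization [1].

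Put $\rho=M+\|c\|+1$ and fix an integer $k_0\ge\rho+\|c\|$.

*Step 3.* We choose the cuts. By (3), each pair in

$$E_*=\{(x,y)\in E\mid |y|\ge\delta_{k_0}\}$$

is cut by $(u,(M+\frac12)y/|y|)$, where $u$ maximizes $f_x$. Lemma 2.1 gives finitely many cuts for $E_*$, with $|v|<M+1$ and with distinct nodes outside $S$.

For $k\ge k_0$, consider the compact set

$$E_k=\{(x,y)\in E\mid\delta_{k+1}\le|y|\le\delta_k,\ \max_Bh_{x,y}\le k|y|\}.$$

By (2), each of its pairs is cut by $(u,c(u)+y/(k|y|))$ for some $u\in O_k$. Apply Lemma 2.1 successively for $k=k_0,k_0+1,\dots$, avoiding $S$ and all earlier nodes. We obtain finitely many cuts for each $E_k$, and they satisfy

$$u\in O_k,\qquad|v-c(u)|<2/k. \tag{4}$$

*Step 4.* Let $S'$ consist of $S$ and all the nodes. By (4), the nodes accumulate only in $S$. Thus $S'$ is closed and every node is isolated in $S'$.

Set $\lambda=c$ on $S$, and set $\lambda(u)=v$ for each chosen cut $(u,v)$. By (4), $\lambda$ is continuous on $S'$. Its values lie in the closed ball of radius $\rho$. Extend $\lambda$ to $B$ by Tietze's theorem, and compose the extension with the metric projection onto that ball. Then $\|\lambda-c\|\le k_0$.

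Let $(x,y)\in E$ be different from $(x_0,0)$. If $y=0$, then $\max f_x>0$ by strict minimality. If the pair belongs to $E_*$ or to some $E_k$, a chosen cut applies. In the remaining case, $\max h_{x,y}>k|y|$ for some $k\ge k_0$, and so

$$\max_B(f_x+\langle\lambda,y\rangle)\ge\max_Bh_{x,y}-k_0|y|>0.$$

This proves (i).

*Step 5.* Suppose that $c(S)\subset\operatorname{int}K^+$. Choose $k_0$ so large that, in addition, (4) with $k\ge k_0$ implies $v\in K^+$. Replace $E_*$ by the compact set $E_*\cap\operatorname{Gr}(G)$. We show that each pair $(x,y)$ in this set has a cut with $v\in K^+$ and $|v|<M+1$.

By Moreau's decomposition, $y=y'-y''$ with $y'\in K^+$, $y''\in K$ and $\langle y',y''\rangle=0$. Then $(x,y')\in E$. There are three cases.

- If $y'\ne0$, apply (3) to $(x,y')$ and take $v=(M+\frac12)y'/|y'|$.
- If $y'=0$ and $x\ne x_0$, take $v=0$.
- The case $y'=0$, $x=x_0$ cannot occur. Here $y\in-K$ and $(x_0,ty)\in E$ for $0<t\le1$. For $u\in O_{k_0}$ we have $c(u)+y/(k_0|y|)\in K^+$, so $\langle c(u),y\rangle\le-|y|/k_0$. Since also $\|c\|\le k_0$, the pair $(x_0,ty)$ violates (2) for $k=k_0$ and small $t$.

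A small change puts each $v$ in $\operatorname{int}K^+$, so Lemma 2.1 gives finitely many cuts of this kind. In Step 4, project onto the intersection of the ball with $K^+$. The graph of $\lambda$ then cuts every pair of $\operatorname{Gr}(G)$ other than $(x_0,0)$.

Adding an element of $K$ to $y$ preserves these cuts. Finally, $(x_0,y)$ with $y\in K\setminus\{0\}$ is cut by $(u,c(u))$ for any $u\in S$. Hence (i) holds on all of $E$. ∎

## 3 Lagrangian Duality of Nonconvex Set Optimization

The following definition adapts that of [11] to our Lagrangian.

**Definition 3.1 (Saddle Point)** We call $(x_0,y_0,\lambda_0)\in E\times C(B,Y)$ a *saddle point* if $\mathbf L_0=\mathbf L(x_0,y_0,\lambda_0)$ satisfies, for all $(x,y)\in E$ and $\lambda\in C(B,Y)$,

(i) $\mathbf L(x,y,\lambda_0)\le_L^l\mathbf L_0\ \Rightarrow\ \mathbf L_0\le_L^l\mathbf L(x,y,\lambda_0)$;

(ii) $\mathbf L_0\le_L^l\mathbf L(x_0,y_0,\lambda)\ \Rightarrow\ \mathbf L(x_0,y_0,\lambda)\le_L^l\mathbf L_0$.

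**Proposition 3.1** A triple $(x_0,y_0,\lambda_0)\in E\times C(B,Y)$ is a saddle point if and only if $y_0=0$ and $F(x_0)\in\Phi(\lambda_0)$. In that case $x_0$ is minimal for (SP) and $\lambda_0$ is maximal for (SD).

*Proof.* If $y_0\ne0$, then $\lambda=\lambda_0+y_0/|y_0|^2$ gives the value $\mathbf L_0+e$. This is a proper subset of $\mathbf L_0$, because $\mathbf L_0$ is nonempty and each $u\in B$ is bounded below on it. So (ii) fails. If $y_0=0$, then (ii) is trivial and (i) says that $F(x_0)\in\Phi(\lambda_0)$. The last assertion follows from Proposition 2.1. ∎

We turn to conditions that produce a local multiplier.

**Theorem 3.1 (Smooth Problems)** Let $K=\mathbb R^m_+$ and $G(x)=\{g(x)\}$, and let $x_0\in\operatorname{int}X$ be strictly minimal. Put $J=\{j\mid g_j(x_0)=0\}$. Assume the following.

(H1): The maps $x\mapsto\varphi_x\in C(B)$ and $g$ are $C^1$ near $x_0$. Let $D:\mathbb R^n\to C(B)$ be the derivative of the first map at $x_0$.

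(H2): The gradients $\nabla g_j(x_0)$, $j\in J$, are linearly independent.

(H3): With the critical cone $C_0=\{\xi\mid D\xi\le0,\ \langle\nabla g_j(x_0),\xi\rangle\le0\text{ for }j\in J\}$, one of the following holds:

- (a) $C_0=\{0\}$;
- (b) for some $\xi\in C_0$, the zero set of $D\xi$ is nowhere dense;
- (c) $F$ is single-valued near $x_0$.

Then $x_0$ has a local multiplier. Consequently, $(x_0,0,\lambda)$ is a saddle point for some $\lambda$, and $F(x_0)$ is a maximal value of (SD).

*Proof.* Renumber the constraints so that $J$ is an initial segment. By the inverse function theorem, there are local $C^1$ coordinates with $x_0=0$ and $g_j(x)=x_j$ for $j\in J$. Near $0$, the feasible set is then the cone $\Gamma=\{x\mid x_j\le0\text{ for }j\in J\}$. By (H1),

$$\|f_x-f_{x'}-D(x-x')\|=o(|x-x'|)\qquad\text{as }x,x'\to0. \tag{5}$$

Put $\mu(x')=\max_Bf_{x'}$. This is positive for small $x'\in\Gamma\setminus\{0\}$. We first find a nonempty closed nowhere dense set $S$ such that, for each open $O\supset S$,

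$$\sup_Of_{x'}\ge-o(\mu(x'))\qquad\text{as }x'\to0\text{ in }\Gamma. \tag{6}$$

In case (a), each unit vector $\xi\in\Gamma$ has $(D\xi)(u)>0$ for some $u$. Compactness gives a finite set $S$ and $\gamma>0$ with $\max_SD\xi\ge2\gamma|\xi|$ on $\Gamma$. Hence

$$\max_Sf_{x'}\ge\gamma|x'|\qquad\text{for small }x'\in\Gamma, \tag{7}$$

which implies (6).

In case (c), let $S$ be the boundary of $B$ in its affine hull. The affine function $f_{x'}$ attains its maximum on $S$.

In case (b), let $S$ be the zero set of $D\xi$, with one point added if it is empty. Given $O$, choose $\gamma>0$ with $D\xi\le-\gamma$ on $B\setminus O$. For small $x'\in\Gamma\setminus\{0\}$, put

$$\tau=2\mu(x')/\gamma,\qquad x''=x'+\tau\xi\in\Gamma.$$

By (5), $f_{x''}\le-\mu(x')+o(\mu(x'))<0$ on $B\setminus O$. Since $x''$ is feasible, there is $u\in O$ with $f_{x''}(u)\ge0$. Using (5) and $D\xi\le0$, we get

$$f_{x'}(u)\ge f_{x''}(u)-\tau(D\xi)(u)-o(\tau)\ge-o(\mu(x')).$$

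This proves (6).

Let $d_j$ be the coordinate vectors of $\mathbb R^n$. Define $c_j=-Dd_j$ for $j\in J$, and $c_j=0$ otherwise. For $(x,y)\in E$ near $(0,0)$, the point $x'=x-\sum_{j\in J}y_jd_j$ lies in $\Gamma$, and (5) gives

$$\|h_{x,y}-f_{x'}\|=o(|y|)\qquad\text{as }(x,y)\to(0,0). \tag{8}$$

Fix $O$ and $\eta$. If $\max h_{x,y}\le|y|/\eta$ and $(x,y)$ is small, then $\mu(x')\le(1+1/\eta)|y|$. Thus (6) and (8) give $\sup_Oh_{x,y}\ge-o(|y|)$, and $(c,S)$ is a local multiplier. Theorem 2.2 and Proposition 3.1 complete the proof. ∎

**Corollary 3.1** In case (a) of Theorem 3.1, each component of $\lambda$ can be chosen in the form $\varphi_P-\varphi_{P'}$ with polytopes $P$ and $P'$.

*Proof.* Consider $(x,y)\in E$ near $(x_0,0)$. By (7) and (8), one of the cuts $(u,c(u))$, $u\in S$, gives a value at least $\gamma|x'|-o(|y|)$.

Take $2m$ further nodes, and let $v-c(u)$ run through the coordinate vectors of $Y$ and their negatives. One of these gives a value at least $|y|/\sqrt m-\kappa|x'|-o(|y|)$, where $\kappa$ is a constant. For $y\ne0$, at least one of the two bounds is positive near $(x_0,0)$. Pairs with $y=0$ are covered by strict minimality, whatever $\lambda$ is.

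Outside an open neighborhood of $(x_0,0)$, every pair in $E$ is cut. By Lemma 2.1, finitely many cuts with new nodes suffice there.

So each component of $\lambda$ need only take prescribed values $t_i$ at finitely many distinct nodes $u_i$. For large $r$, the function

$$\min_i(t_i+r|u-u_i|^2)-\min_ir|u-u_i|^2$$

does so. After the terms $r|u|^2$ are cancelled, it is a difference of two minima of affine functions, as required. ∎

**Theorem 3.2 (Locally Convex Problems)** Let $x_0$ be strictly minimal. Suppose that a compact convex set $X_0\subset X$ is a neighborhood of $x_0$ relative to $X$, and that

(i) $x\mapsto\varphi_x(u)$ is convex on $X_0$ for each $u\in B$, and $E\cap(X_0\times Y)$ is convex;

(ii) $G(x')\cap(-\operatorname{int}K)\ne\emptyset$ for some $x'\in X_0$.

Then the conclusions of Theorem 3.1 hold.

*Proof.* We first reduce to $n+1$ directions; compare the finite vectorization in [3]. For $\varepsilon>0$, the compact convex sets

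$$\{x\in X_0\mid x\text{ is feasible},\ f_x(u)\le-\varepsilon\},\qquad u\in B,$$

have empty intersection. By Helly's theorem, so do some $n+1$ of them. Let $\varepsilon\to0$ and pass to a subsequence along which these directions converge. Their limits form a finite set $S$ with $\max_Sf_x\ge0$ for all feasible $x\in X_0$.

The function

$$p(y)=\inf\{\max_Sf_x\mid x\in X_0,\ (x,y)\in E\}$$

is convex and bounded below, and $p(0)=0$. By (ii), it is finite near $0$, so it has a subgradient $-c$ there. Thus $\max_Sf_x+\langle c,y\rangle\ge0$ on $E\cap(X_0\times Y)$. The constant $c$ and the set $S$ form a local multiplier. ∎

This covers convex problems on a compact convex set in which some variables must be integers. One takes $X_0$ to be the slice on which the integer variables agree with those of $x_0$. The Slater condition is required in that slice.

Finally, we show that the assumptions of Theorem 3.1 hold generically. After a translation, we may assume $X\subset\mathbb R^n_+$. Put $N=2n+1$. For $k=1,\dots,N$, let $P_k\subset Z$ be the centered ellipsoid with semi-axes $\sqrt{1+k},1,\dots,1$, so that $\varphi_{P_k}(u)=-(|u|^2+ku_1^2)^{1/2}$. For $a\in\mathbb R_+^{n\times N}$ and $b\in\mathbb R^m$, consider

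$$(\mathrm{SP}_{a,b})\qquad\text{Minimize } F(x)+\sum_{k=1}^N\Bigl(\sum_{i=1}^na_{ik}x_i\Bigr)P_k\quad\text{subject to } g(x)\le b.$$

**Theorem 3.3 (Generic Duality)** Let $K=\mathbb R^m_+$ and $G=\{g\}$. Suppose that $x\mapsto\varphi_x$ and $g$ extend to an open set containing $X$, as maps of class $C^2$ and $C^\infty$ respectively. Then, for Lebesgue almost every $(a,b)$, the problem $(\mathrm{SP}_{a,b})$ has the following properties.

(i) A point $x_0\in\operatorname{int}X$ is a minimal solution if and only if $(x_0,0,\lambda)$ is a saddle point for some $\lambda$.

(ii) If the feasible set lies in $\operatorname{int}X$, then the minimal primal values and the maximal dual values coincide up to equivalence.

*Proof.* Apply Sard's theorem to each subfamily of the constraints. It shows that, for almost every $b$, (H2) holds at every feasible point.

The functions $\varphi_{P_k}$ are linearly independent on every nonempty open $V\subset B$. Indeed, a relation with coefficients $\alpha_k$ extends by homogeneity and analyticity to the connected set $Z\setminus\{0\}$. It gives $\sum_k\alpha_k\sqrt{1+kt}=0$ for $t\in[0,1]$. Comparing Taylor coefficients gives $\sum_k\alpha_kk^r=0$ for all integers $r\ge0$, so all $\alpha_k$ vanish. Hence $V$ contains $N$ points at which the evaluation matrix of the $\varphi_{P_k}$ is invertible.

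We now use the dimension count from Whitney's embedding theorem. Let $\varphi^a_x$ be the function associated with the perturbed objective, let $D^a_x$ be its derivative at $x$, and let $a_1,\dots,a_n\in\mathbb R^N$ be the rows of $a$.

Fix an index $i$ and a set $V$ from a countable base of $B$. Suppose that $D^a_x\xi$ vanishes on $V$ for some $x\in X$ and some $\xi$ with $\xi_i=1$. Evaluation at the $N$ points gives

$$a_i=\Psi(x,\xi)-\sum_{l\ne i}\xi_la_l,$$

where $\Psi$ is $C^1$ and does not depend on $a$. When the other rows are fixed, $a_i$ therefore lies in a $C^1$ image of $2n-1$ variables, which is null in $\mathbb R^N$.

Similarly, suppose that $\varphi^a_x=\varphi^a_{x'}$ for some $x,x'\in X$ with $x_i\ne x'_i$. Evaluate at the $N$ points and divide by $x_i-x_i'$. This places $a_i$ in a $C^1$ image of $2n$ variables, which is again null.

The exceptional sets of matrices are $\sigma$-compact, so they are null by Fubini's theorem. Outside their countable union, $x\mapsto\varphi_x^a$ is injective, and so every minimal solution is strictly minimal. Moreover, $D_x^a\xi$ has a nowhere dense zero set for every $x\in X$ and $\xi\ne0$, so (a) or (b) of (H3) holds.

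Assertion (i) now follows from Theorem 3.1 and Proposition 3.1. Assertion (ii) follows from these and Theorem 2.1. ∎

## 4 Examples

The examples show why the multipliers of [11] must be enlarged, and why strict minimality and (H3) are assumed. We take $K=\mathbb R^m_+$ and $G=\{g\}$, and write $t_+=\max(t,0)$. If $f_x+\langle\lambda,g(x)\rangle<0$ throughout $B$ for some $x$, then $F(x_0)\notin\Phi(\lambda)$.

**Example 4.1 (Operators into $Z$ leave a stable gap)** Let $m=n=q+1$, $X=[-2,2]^n$, $g(x)=x$ and $F(x)=\{\psi(x)e\}$, where

$$\psi(x)=|x|^2-2n^{3/2}\sum_j(x_j)_+^3.$$

Then $\psi\ge0$ on the feasible set, and Theorem 3.1 applies at $x_0=0$. The kernel of any linear $T:Y\to Z$ contains a unit vector $y$ with some $y_j\ge n^{-1/2}$. For $x=y$, we get $F(x)+T(y)\le_L^l\{-e\}$. With $e/2$ in place of $e$, this gap persists under small uniform changes of $F$ and small shifts of $g$.

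In the remaining examples, $m=1$, $L=\mathbb R^2_+$ and $e=(1,1)$. We identify $u=\frac12(1+s,1-s)\in B$ with $s\in[-1,1]$.

**Example 4.2 (Lipschitz multipliers and strict minimality)** Let $Q$ be the segment joining $(1,-1)$ and $(-1,1)$. Let $X=[-1,1]^2$, $g(x)=x_2$ and

$$F(x)=(x_1^2-x_2)_+^2\,e+(1+x_1)Q.$$

For $x_0=0$ we have $f_x(s)=(x_1^2-x_2)_+^2-x_1|s|$, and both Theorem 3.1 and Theorem 3.2 apply.

Suppose that $F(0)\in\Phi(\lambda)$. If $\lambda(0)\ne0$, let $\sigma$ be its sign and choose $M>0$ with $\sigma\lambda(s)+M|s|>0$ on $B$. For small $\tau>0$, the point $x=(M\tau,-\sigma\tau)$ gives $f_x+\lambda g(x)<0$. Hence $\lambda(0)=0$.

If $\lambda(s)\le M|s|$ for some $M>0$, take $x=((M+1)\tau,\tau)$ with small $\tau>0$. Its Lagrangian value contains $(1+\tau)Q$ and so lies strictly below $F(0)$. Thus no multiplier is Lipschitz, and the completion of the space of sets is needed.

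Now add a variable $x_3\in\{0,1\}$ and subtract $x_3x_2e$ from $F(x)$. There are two minimal solutions, and they have the same value. The two slices require $\lambda(0)=0$ and $\lambda(0)=1$ respectively. So Theorem 3.2 fails for solutions that are only minimal.

**Example 4.3 (Condition (H3))** Let $X=[-1,1]^3$, $g(x)=x_3$, $\vartheta=\pi s/2$ and

$$f_x(s)=(x_1^2+x_2^2)^2-(x_1\sin\vartheta-x_2\cos\vartheta)^2-x_3-x_3^3.$$

For large $r$, all the functions $\varphi_x(s)=f_x(s)-rs^2$ are smooth and concave in $s$. Their tangent lines define a continuous map $F:X\to\mathcal C$. The point $x_0=0$ is strictly minimal and satisfies (H1) and (H2).

Suppose that $\lambda(s_0)\ne1$ for some $s_0\in(-1,1)$, and put $\vartheta_0=\pi s_0/2$. Take $x=(\tau\cos\vartheta_0,\tau\sin\vartheta_0,\pm\tau^3)$, with the sign chosen so that $(\lambda(s_0)-1)x_3<0$. For small $\tau>0$,

$$f_x+\lambda g(x)=\tau^4-\tau^2\sin^2(\vartheta-\vartheta_0)+(\lambda-1)x_3-x_3^3<0\quad\text{on }B.$$

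If instead $\lambda\equiv1$, then $x=(0,0,1)$ gives the value $-1$. Hence $x_0$ has no multiplier.

**Example 4.4 (The sign of the multiplier)** Let $P$ be the unit disc, $X=\{0,1\}$, $F(x)=P-xe$ and $g(x)=2x-1$. Theorem 3.2 applies at $x_0=0$.

Suppose that $\lambda\ge0$ and $P\in\Phi(\lambda)$. Then $W(\varphi_P-\lambda)=P+L$. If $\lambda(u)>0$ for some $u$, the left side contains $-u/|u|-\varepsilon e$ for small $\varepsilon>0$, while the right side does not. Thus $\lambda=0$. But then $\mathbf L(1,1,0)$ lies strictly below $P$. So a nonnegative multiplier need not exist.
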